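# How Much Motion Uncertainty Can a Temporal Logic Guarantee Tolerate on a Time-Varying Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksaray, Yazıcıoğlu and Asarkaya bound the probability that a learning agent completes a task by a deadline when each action may slip with probability $\epsilon$. On a fixed connected undirected graph with $n$ states, their bound gives a deadline linear in $n$ for every fixed $\epsilon<1/2$. They propose an extension to time-varying graphs, and we determine how far it can go. We consider reaching a target on a known sequence of connected undirected graphs of degree at most $D$, with worst-case slips along edges. A linear deadline suffices if $\epsilon\le 1/(D+1)$, however fast the graph changes. For every fixed $\epsilon\in(1/(D+1),1/2)$, if each graph persists for at least $L$ steps, the worst-case deadline is $\exp(\Theta(\ln n+n/L))$. The lower bound uses a periodic sequence of trees and holds for every policy, even one that knows the transition probabilities. We also find the order of the exponent near the threshold and give an exponential example on a two-row grid for $\epsilon>1/3$.

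## I. Introduction

A reinforcement learning agent can be required to satisfy a temporal logic (TL) constraint with a desired probability in every episode, including the first. It then needs a fallback policy whose success can be certified from prior information. In [1], that information is which transitions are feasible and which have probability at least $1-\epsilon$. Suppose that likely transitions lead from every state to acceptance, and that no transition increases the distance to acceptance by more than one. Lemma 1 of [1] states that a shortest-path policy, started at distance $d$ with $k\ge d$ steps left, succeeds with probability at least

$$\Pr\big(\mathrm{Bin}(k,\epsilon)\le (k-d)/2\big). \tag{1}$$

The certified speed is therefore $1-2\epsilon$. Later work allows interval bounds on the probabilities [2] and distance increases of up to $\delta_{\max}$ [3]. Those papers also give recursions that evaluate a given instance, but they do not determine how long a deadline a changing environment can force. Time-varying graphs are named as a future direction in [1].

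Without noise, a sequence of connected graphs can be crossed in $n-1$ steps, because the reachable set grows at every step (see [4]). An uncontrolled random walk can need exponential time [5], [6], although polynomial bounds hold when degrees or stationary distributions are fixed [6], [7]. The examples in [5], [6] rotate the center of a star whose degree grows with $n$. Partially controlled walks have been studied on fixed graphs with uniform noise [8]–[10].

This paper treats a controlled agent on changing graphs of bounded degree. We borrow the rotating center from [5], [6], and arrange many small stars so that no policy can escape the resulting drift. We then prove matching guarantees. The tolerable uncertainty falls from $1/2$ to exactly $1/(D+1)$, and no fixed waiting time between graph changes restores any of the loss. To our knowledge, this threshold has not been identified before.

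## II. Preliminaries: Time-Varying Environments

Let $S$ be a set of $n\ge3$ states, let $D\ge2$, and let $\epsilon\in[0,1/2)$. We write $u_+=\max(u,0)$.

**Definition 1 (Environment).** An environment is a sequence $G_0,G_1,\dots$ of connected undirected graphs on $S$ with degrees at most $D$. It has *dwell time* $L$ if time splits into consecutive intervals of at least $L$ steps, called *phases*, on each of which the graph is constant.

Let $N_t[x]$ consist of $x$ and its neighbors in $G_t$. An agent at $x$ at time $t$ requests a state $y\in N_t[x]$.

**Assumption 1.** The next state belongs to $N_t[x]$ and equals $y$ with probability at least $1-\epsilon$. The graphs and $\epsilon$ are known in advance.

The transition probabilities are otherwise arbitrary and may depend on time. The constraint is the simplest bounded TL task: visit a nonempty set $F\subseteq S$ by time $T$. Until acceptance, a state of the time-product Markov decision process of [1] is just a pair $(x,t)$.

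## III. Problem Statement

### A. Motivation

Freeze any one graph of an environment. A slip then increases the distance to $F$ by at most one, so (1) applies.

When the graph changes, one slip can cost much more. Let $x,y\notin F$ be adjacent at time $0$. From time $1$ on, let the graph be a path with the only target at one end, $x$ next to the target, and $y$ at the other end. A slip from $x$ to $y$ increases the time-product distance by at least $n-3$, even if $D=2$.

The closed-form bound of [3] compares the distance with a walk whose steps are $-1$ and $+\delta_{\max}$. That walk drifts toward acceptance only if $\epsilon<1/(1+\delta_{\max})$, which here is of order $1/n$. We ask whether a constant $\epsilon$ can be tolerated.

### B. The Shortest Certifiable Deadline

**Problem 1.** Fix a desired probability $p\in(0,1)$. Find the least deadline $T^*=T^*(n,D,L,\epsilon,p)$ with the following property. For every environment with dwell time $L$, every $F$ and every initial state, some policy visits $F$ by time $T^*$ with probability at least $p$, under all transition probabilities allowed by Assumption 1.

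If $T<T^*$, there is an instance on which no learning algorithm can give the per-episode guarantee. A fixed path shows that $T^*\ge n-1$. Throughout, let

$$m=D+1,\qquad c=1-D\epsilon,\qquad \eta=\epsilon-\frac1m .$$

## IV. Proposed Approach

### A. A Linear Deadline up to the Threshold

Fix a graph of the environment, with closed neighborhoods $N[x]$. Let $z:S\to\mathbb R$ attain its maximum $z^*$ at every state of $F$. Write $z^+(x)$ and $z^-(x)$ for the maximum and minimum of $z$ on $N[x]$, and define

$$(\Phi z)(x)=\begin{cases}(1-\epsilon)z^+(x)+\epsilon z^-(x),&x\notin F,\\ z^*,&x\in F.\end{cases}$$

This is a robust value recursion of the kind used in [2]. It is also the operator of biased tug-of-war [11].

Given $T$, let $v_0=\mathbf 1_F$ and $v_{k+1}=\Phi v_k$, where $\Phi$ uses the graph $G_{T-k-1}$. Let $\pi$ be the policy that, with $k+1$ steps left, requests a maximizer of $v_k$ in the current closed neighborhood.

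**Lemma 1.** From $x$ with $k$ steps left, $\pi$ succeeds with probability at least $v_k(x)$. Moreover, $\min v_k$ is nondecreasing in $k$.

*Proof.* From $x\notin F$ with $k+1$ steps left, the next state has value $v_k^+(x)$ with probability at least $1-\epsilon$, and always has value at least $v_k^-(x)$. Induction gives the first claim. The second follows from $\Phi z\ge\min z$. ∎

We measure progress by the sum of the values over all states. Strict local minima must be counted separately.

**Definition 2 (Depth and Slope).** The *depth* of $y$ is

$$r(y)=\Big(\min_{x\in N[y]\setminus\{y\}}z(x)-z(y)\Big)_+$$

if $N[y]\cap F=\emptyset$, and $r(y)=0$ otherwise. Its *slope* is $b(y)=z^+(y)-z(y)-r(y)\ge0$. Put $R(z)=\sum_y r(y)$ and $B(z)=\sum_y b(y)$.

For adjacent $x,y$ we have $r(y)\le(z(x)-z(y))_+$, and hence

$$b(y)\ge z^+(y)-\max\big(z(x),z(y)\big). \tag{2}$$

**Lemma 2.** For every such $z$,

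$$\sum_x(\Phi z-z)(x)\ge cB(z)-m\eta R(z), \tag{3}$$

$$B(z)\ge z^*-\min_x z^+(x). \tag{4}$$

*Proof.* The left side of (3) equals

$$(1-\epsilon)(B+R)-\epsilon\sum_{x\notin F}\big(z(x)-z^-(x)\big).$$

The last sum is at most $\sum_y\sum_x(z(x)-z(y))_+$, where $x$ ranges over the neighbors of $y$ outside $F$. For a fixed $y$, each term is at most $b(y)+r(y)$. There are three cases.

- If $y\in F$, all terms vanish.
- If $y$ has a neighbor in $F$, there are at most $D-1$ terms.
- Otherwise there are at most $D$ terms, and the smallest is $r(y)$.

The inner sum is thus at most $(D-1)b(y)+Dr(y)$. This gives (3), since $1-\epsilon-D\epsilon=-m\eta$.

For (4), take any $x_0$ and a simple path $x_0,\dots,x_k$ ending in $F$. If $k\le1$, then $z^+(x_0)=z^*$. Otherwise let $a_i=\max_{j\le i}z(x_j)$. By (2) and $b\ge0$, we have $b(x_i)\ge a_{i+1}-a_i$ for $1\le i<k$. Summing gives $B\ge z^*-a_1\ge z^*-z^+(x_0)$. ∎

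**Theorem 1 (Constraint Satisfaction).** Let $\epsilon\le1/(D+1)$ and $T\ge\lceil n/c\rceil$. In every environment and from every state, $\pi$ fails with probability at most $(1+c/n)^{-(T-\lceil n/c\rceil)}$. Consequently, for every $L$,

$$T^*\le T_0:=\Big\lceil\frac{n}{1-D\epsilon}\Big\rceil+\Big\lceil\frac{n+1}{1-D\epsilon}\ln\frac1{1-p}\Big\rceil. \tag{5}$$

*Proof.* Let $M_k=1-\min v_k$ and $U_k=\sum_x(1-v_k(x))$. Suppose $k\ge1$ and $M_k>0$, and let $x$ minimize $v_k$. Then $x\notin F$, so

$$1-M_k\ge(1-\epsilon)v_{k-1}^+(x)+\epsilon(1-M_{k-1}).$$

By (4), $B(v_{k-1})\ge(M_k-\epsilon M_{k-1})/(1-\epsilon)$. This also holds when $M_k=0$. Since $\eta\le0$ and $c>0$, (3) gives

$$U_{k-1}-U_k\ge \frac{c\,(M_k-\epsilon M_{k-1})}{1-\epsilon}.$$

Set $\Psi_k=U_k+\frac{c\epsilon}{1-\epsilon}M_k$. The last inequality becomes

$$\Psi_{k-1}-\Psi_k\ge cM_k. \tag{6}$$

Since $U_k\le(n-1)M_k$ and $c\epsilon\le1-\epsilon$, we have $0\le\Psi_k\le nM_k$. Thus (6) implies $\Psi_j\le n(1+c/n)^{-j}$.

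Now sum (6) over $j<k\le T$. As $M_k$ is nonincreasing, $c(T-j)M_T\le\Psi_j$. Taking $T-j=\lceil n/c\rceil$ proves the first claim. Then (5) follows from $\ln(1+c/n)\ge c/(n+1)$. ∎

**Remark 1 (Learning).** Let $\epsilon\le1/(D+1)$ and let episodes have length $T\ge T_0$. Any learner may control the first $T-T_0$ steps. If it has not visited $F$, then $\pi$ takes over until $F$ is visited, a one-way switch as in [2]. Theorem 1 holds from every state, so every episode succeeds with probability at least $p$.

### B. Environments That Defeat Every Policy

In both constructions below, each step is a *slip* with probability $\epsilon$, independently of the past and of the request. A slip sends the agent to a designated state in its closed neighborhood. Otherwise the request is executed. Assumption 1 therefore holds. The arguments apply to every trajectory, so they cover randomized, history-dependent policies that know the entire model.

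**Lemma 3.** Let $\xi_0,\xi_1,\dots$ be independent Bernoulli($\epsilon$) variables, and let $\gamma,a>0$. For each fixed $i$,

$$\Pr\Big(\exists j\ge i:\ \sum_{s=i}^j(\xi_s-\epsilon+\gamma)\le-a\Big)\le e^{-8\gamma a}.$$

*Proof.* Hoeffding's lemma [12] gives $E\,e^{-\lambda(\xi_s-\epsilon)}\le e^{\lambda^2/8}$. For $\lambda=8\gamma$, the exponential of $-\lambda$ times the partial sum is therefore a nonnegative supermartingale starting at $1$. By the maximal inequality, it reaches $e^{\lambda a}$ with probability at most $e^{-\lambda a}$. ∎

The first construction moves blocks of $D$ states toward the target. A slip drops the agent into the block behind.

**Theorem 2 (One Lane).** For $n>D$ there is an instance with $L=1$ in which every policy has the following upper bounds on its probability of success by time $T\ge1$.

(a) If $\epsilon<1/D$, $D/n<\theta<1$ and $T\le(1-\theta)n/c$, the bound is
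$$T\exp\big(-2(\theta n-D)^2/(D^2T)\big).$$

(b) If $\epsilon>1/D$, the bound is
$$T\exp\big(-8(\epsilon-1/D)(n-D)/D\big).$$

*Proof.* Let $S=\{0,\dots,n-1\}$ and $F=\{0\}$, and start at $n-1$. At time $t$, the *front* of $x$ is $f_t(x)=x-((x+t)\bmod D)$. The states with front $f$ form a block, whose *hub* is $f+D-1$.

Join each hub in $S$ to the other states of its block, and to the next larger state if there is one. If the last block has no hub in $S$, join its states in a path in increasing order. The graph is connected and has degrees at most $D$. A slip sends the agent to its hub if that hub is in $S$, and otherwise leaves it in place.

Let $X_t$ be the front of the agent's state. From time $t$ to $t+1$, the front of a hub increases by $D-1$, and the front of any other state decreases by $1$. The only state of an earlier block that the agent can reach in one step is the preceding hub. Hence $X_{t+1}\ge X_t-1$ always. If $\xi_t$ indicates a slip, then

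$$X_{t+1}\ge X_t-1+D\xi_t\qquad\text{whenever }X_t\le n-D.$$

Suppose the agent visits $0$ at time $t_2\le T$, so that $X_{t_2}\le0$. Let $t_1$ be the least time such that $X_t\le n-D$ throughout $[t_1,t_2]$. Since $X_0\ge n-D$ and $X$ falls by at most one per step, $X_{t_1}=n-D$. Therefore

$$\sum_{t=t_1}^{t_2-1}(1-D\xi_t)\ge n-D. \tag{7}$$

There are at most $T$ possible values of $t_1$, and we take a union bound over them.

For (a), put $a=(\theta n-D)/(2D)$. Then (7) and $cT\le(1-\theta)n$ give $\sum(\xi_t-\epsilon)\le-2a$. Apply Lemma 3 with $\gamma=a/T$.

For (b), apply Lemma 3 with $\gamma=\epsilon-1/D$ and $a=(n-D)/D$. ∎

**Remark 2 (Optimal Speed).** For $L=1$ and $\epsilon\le1/(D+1)$, Theorems 1 and 2(a) give

$$\frac1{1-D\epsilon}\le\liminf_{n\to\infty}\frac{T^*}n\le\limsup_{n\to\infty}\frac{T^*}n\le\frac{1+\ln\frac1{1-p}}{1-D\epsilon}.$$

The two sides agree as $p\to0$. In this sense $1-D\epsilon$ is the exact replacement for the speed $1-2\epsilon$ in (1).

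One lane does not reach the threshold, because each hub spends an edge on connectivity. The next construction connects many lanes through their leaves, which frees that edge. It also makes the effect of a graph change large compared with $L$ steps of walking.

**Theorem 3 (Many Lanes).** Let $\eta=\epsilon-1/(D+1)>0$, $L\ge1$ and $n>24(D+1)L/\eta$. There is an instance with dwell time $L$, whose graphs are trees and repeat with period $(D+1)L$, in which every policy succeeds by time $T$ with probability at most

$$\frac TL\exp\Big(32\eta-\frac{4\eta^2n}{3(D+1)L}\Big). \tag{8}$$

*Proof.* Put $K=\lceil2L/\eta\rceil$ and $W=mK$. Then $L\le K\le3L/\eta$ and $n>8W$. Again let $S=\{0,\dots,n-1\}$ and $F=\{0\}$, and start at $n-1$. Phase $s$ consists of the $L$ steps beginning at time $sL$.

*Cells.* Write an integer as $x=Ki+\rho$ with $0\le\rho<K$. Its *offset*, *level* and *height* in phase $s$ are

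$$o_s(x)=(i+s)\bmod m,\qquad \ell_s(x)=K\Big\lfloor\frac{i+s}m\Big\rfloor+\rho,$$

$$h_s(x)=m\ell_s(x)-Ks=x-Ko_s(x)+D\rho .$$

The integers of one level form a *cell* $\{u,u+K,\dots,u+DK\}$, with offsets $0,\dots,D$ in that order. The member with offset $D$ is the hub. From the last formula, $|h_s(x)-x|\le KD$ and

$$h_{s+1}(x)-h_s(x)=-K+W\cdot\mathbf 1\{x\text{ is a hub in phase }s\}. \tag{9}$$

Call a cell *complete* if it is contained in $S$. The smallest member of a cell increases with its level, so the complete levels form an interval. Every cell with height in $[W,n-W]$ is complete.

*Graphs.* In phase $s$, use the following edges.

- Make each complete cell a star centered at its hub.
- For consecutive complete levels, join the offset-$0$ member of the lower to the offset-$1$ member of the higher.
- Put any states below the complete levels on a path, in increasing order. Attach its last state to the offset-$1$ member of the lowest complete cell.
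- Put any states above the complete levels on a path, in increasing order. Attach its first state to the offset-$0$ member of the highest complete cell.

This is a tree. Hubs of complete cells have degree $D$, and all other degrees are at most $2$. The tree depends only on $s\bmod m$. A slip sends the agent to its hub if its cell is complete, and otherwise leaves it in place.

*Drift.* Let $\bar h_s$ be $h_s$ clipped to $[W,n-W]$. Consecutive levels differ in height by $m$. The lower incomplete cells have height below $W$, and the lowest complete cell has height below $W+m$. The symmetric statements hold at the upper end. Hence every edge changes $\bar h_s$ by at most $m$, and the moves of one phase change it by at most $mL\le W$.

Let $Y_s$ be the agent's clipped height at the start of phase $s$. Then $Y_0=n-W$, and (9) gives $Y_{s+1}\ge Y_s-2W$ in every phase.

Call phase $s$ *inner* if $3W\le Y_s\le n-3W$. During an inner phase the height stays in $[2W,n-2W]$. The agent thus remains in complete cells, and no clipping occurs in $Y_{s+1}$. Let $\xi_s$ indicate a slip in the last step of phase $s$. In an inner phase such a slip leaves the agent at a hub, so

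$$\frac{Y_{s+1}-Y_s}{W}\ge\frac{-mL-K+W\xi_s}{W}=\xi_s-\frac1m-\frac LK\ge\xi_s-\epsilon+\frac\eta2 . \tag{10}$$

*Crossing.* The target has clipped height $W$. A visit by time $T$ therefore requires $Y_s\le2W$ for some $s\le T/L$. Let $s_2$ be the first index with $Y_{s_2}<3W$. Let $s_1-1$ be the last earlier index at which $Y$ exceeds $n-3W$. Then $Y_{s_1}>n-5W>3W$, so $s_1<s_2$, and phases $s_1,\dots,s_2-1$ are inner. By (10),

$$\sum_{s=s_1}^{s_2-1}\Big(\xi_s-\epsilon+\frac\eta2\Big)\le-\Big(\frac nW-8\Big).$$

Apply Lemma 3 and sum over $1\le s_1\le T/L$. The success probability is at most $(T/L)\exp(-4\eta(n/W-8))$. Since $W\le3mL/\eta$, this proves (8). ∎

### C. The Exponent Has the Right Order

**Theorem 4 (Matching Guarantee).** Fix $D$ and $\epsilon_0<1/2$. There is $C=C(D,\epsilon_0)$ such that, for $1/(D+1)<\epsilon\le\epsilon_0$ and all $n$ and $L$,

$$T^*\le Cn\,e^{C\eta^2n/L}\Big\lceil\ln\frac1{1-p}\Big\rceil .$$

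*Proof.* We may assume $L\le n$. Indeed, a larger dwell time implies dwell time $n$, for which the exponential factor is bounded. By subdividing phases, we may also assume that their lengths lie in $[L,2L)$.

Start at any state at the beginning of a phase. We give a policy that runs for whole phases, takes $O(n)$ steps, and succeeds with probability at least $\delta=\exp(-O(1+\eta^2n/L))$. Repeating it $\lceil\delta^{-1}\ln\frac1{1-p}\rceil$ times proves the theorem.

**Case 1: $\eta\le1/(2m^3)$.** Let $\Lambda=3+32m^4\eta^2n/L$ and $\delta=e^{-\Lambda}$. Take whole phases of total length $T\in(8mn,\,8mn+2L]$ and use $\pi$. Put

$$w_k=\delta+(1-\delta)v_k,\qquad z_k=\ln w_k,\qquad Z_k=\sum_xz_k(x)\in[-n\Lambda,0].$$

The $w_k$ satisfy the same recursion as the $v_k$. Hence, outside $F$,

$$z_{k+1}=\ln\big((1-\epsilon)e^{z_k^+}+\epsilon e^{z_k^-}\big)=\Phi z_k+J(z_k^+-z_k^-), \tag{11}$$

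where $J(u)=\ln(1-\epsilon+\epsilon e^{-u})+\epsilon u$. We have $J(0)=0$ and, for $u\ge0$,

$$J'(u)\ge\epsilon(1-\epsilon)(1-e^{-u})\ge\frac{\min(u,1)}{4m}.$$

So $J$ is nonnegative and increasing. Since $4m^2\eta\le1$, we have $J'(u)\ge m\eta$ for $u\ge4m^2\eta$. It follows that

$$J(u)-m\eta u\ge-4m^3\eta^2\qquad(u\ge0). \tag{12}$$

Let $r_k,b_k,R_k,B_k$ refer to $z_k$ and the graph used to compute $z_{k+1}$. As $r_k\le z_k^+-z_k^-$, (3) and (11) give

$$Z_{k+1}-Z_k\ge cB_k-m\eta R_k+\sum_xJ(r_k(x)). \tag{13}$$

We claim that, when two consecutive updates use the same graph,

$$R_{k+1}\le DB_k. \tag{14}$$

Take $x$ with $N[x]\cap F=\emptyset$, and let $y$ be a neighbor of $x$ with the least $z_k$. Then $y\notin F$ and $z_k^-(y)\le z_k^-(x)$. The middle expression in (11) is increasing in $z_k^-$, and increasing and 1-Lipschitz in $z_k^+$. Using (2),

$$r_{k+1}(x)\le\big(z_{k+1}(y)-z_{k+1}(x)\big)_+\le\big(z_k^+(y)-z_k^+(x)\big)_+\le b_k(y).$$

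Each $y$ is chosen by at most $D$ states $x$, which proves (14).

Now sum (13) over one phase. Use (12) for its first update. For the other updates use (14) and $J\ge0$. Since

$$c-Dm\eta=\frac1m-D(D+2)\eta\ge\frac1{2m},$$

the increase of $Z$ over the phase is at least

$$\frac1{2m}\sum_{k\text{ in the phase}}B_k-4m^3\eta^2n. \tag{15}$$

Suppose that $\min w_T\le2\delta$. By Lemma 1, $\min w_{k+1}\le2\delta<1$ for every $k<T$. A minimizer of $w_{k+1}$ then lies outside $F$ and has $w_k^+\le4\delta$. By (4), $B_k\ge\Lambda-\ln4\ge\Lambda/2$.

For a phase of length $L'\ge L$, the choice of $\Lambda$ makes (15) at least $L'\Lambda/(8m)$. Thus $Z_T-Z_0\ge T\Lambda/(8m)>n\Lambda$, which is impossible. We conclude that $\min w_T>2\delta$, and so $\min v_T>\delta$.

**Case 2: $\eta>1/(2m^3)$.** Let $\mu=1-2\epsilon$. Consider a phase of length $k$, and put $d=1+\lfloor\mu(k-1)/2\rfloor\ge\mu k/4$. We show that an agent within distance $d$ of a state $y$ can end the phase at $y$ with probability at least $\mu/2$.

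The agent requests a step toward $y$, or requests $y$ if it is already there. Its distance to $y$ is dominated by the chain that starts at $d$ and moves from $j$ to $(j-1)_+$ with probability $1-\epsilon$, and to $j+1$ otherwise. This chain has three properties.

- Its first step is downward with probability $1-\epsilon$.
- From $d-1$, its mean time to reach $0$ is $(d-1)/\mu\le(k-1)/2$. By Markov's inequality, it reaches $0$ within $k-1$ steps with probability at least $1/2$.
- It is monotone, and its stationary mass at $0$ is $\mu/(1-\epsilon)$. Started at $0$, it is therefore at $0$ at any given time with at least that probability.

The product of these three bounds is $\mu/2$.

Take $q=\lceil4n/(\mu L)\rceil\le5n/(\mu L)$ phases, whose total length is at most $10n/\mu$. Set $V_q=F$. Let $V_{j-1}$ be the set of states within distance $d$ of $V_j$, using the graph and the value of $d$ of phase $j$. By connectivity, $|V_{j-1}|\ge\min(n,|V_j|+\mu L/4)$, so $V_0=S$.

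The agent can pass through $V_1,\dots,V_q$ with probability at least $(\mu/2)^q$. This has the required form, because $\mu\ge1-2\epsilon_0$ and $n/L\le4m^6\eta^2n/L$. ∎

**Corollary 1.** Fix $D\ge2$, $\epsilon_0<1/2$ and $p\in(0,1)$. Uniformly over $n\ge3$, $L\ge1$ and $0\le\epsilon\le\epsilon_0$,

$$\ln T^*=\Theta\Big(\ln n+\frac nL\Big(\epsilon-\frac1{D+1}\Big)_+^2\Big).$$

*Proof.* Theorems 1 and 4 give the upper bound. For the lower bound, $T^*\ge n-1$ always holds. This suffices if $\eta\le0$. It also suffices if $\eta>0$ and $n\le24mL/\eta$, since then $\eta^2n/L\le12m$. In the remaining case, (8) gives $\ln T^*\ge\ln p-16+4\eta^2n/(3mL)$. The additive constant is absorbed by $\ln T^*\ge\ln(n-1)\ge\ln2$. ∎

For fixed $\epsilon\in(1/(D+1),1/2)$, a polynomial deadline can therefore be guaranteed exactly when $L=\Omega(n/\ln n)$. For $L=1$, it can be guaranteed exactly when $\eta_+=O(\sqrt{(\ln n)/n})$.

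## V. Case Studies

The following numbers come from the bounds above and involve no simulation. We take $p=0.7$.

**Case 1.** The simulations of [1] use an $8\times8$ grid with eight directions of motion and $\epsilon=0.1$. This is just below the threshold $1/9$ for $D=8$. Let passages between cells open and close on any known schedule that keeps all $64$ cells connected. By (5), $712$ steps suffice to reach any region.

**Case 2.** The conservative estimates $\epsilon=0.15$ and $\epsilon=0.2$, also used in [1], exceed $1/9$. By Theorem 3, they force exponential deadlines on some time-varying graphs of degree $8$, for every fixed dwell time. We do not claim that these graphs are subgraphs of the grid.

**Case 3.** For $\epsilon>1/3$ the obstruction appears on the grid itself. Take Theorem 2 with $D=3$, and place state $x$ in column $\lfloor x/2\rfloor$ and row $x\bmod2$. Every edge joins states that differ by at most $2$, so it is one of the eight grid moves.

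Consider a $2\times100$ grid with $\epsilon=0.4$. If any one of its graphs is frozen, every distance is at most $199$. With $1500$ steps, (1) tolerates $650$ slips against a mean of $600$. Hoeffding's inequality then gives a success probability of at least $1-e^{-10/3}>0.96$. If the three graphs are cycled instead, Theorem 2(b) bounds the success probability by $Te^{-35}$. Every policy then needs more than $10^{15}$ steps to attain probability $0.7$.

## VI. Conclusion

For reaching a target on known sequences of connected undirected graphs of degree at most $D$, a linear-deadline guarantee of the kind used in [1] holds under worst-case slips exactly when $\epsilon\le1/(D+1)$. The certified speed is still positive at this threshold. Beyond it, the necessary deadline is exponential in $\eta^2n/L$, up to constants in the exponent and polynomial factors. Knowledge of the transition probabilities does not remove this cost.

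Two questions remain open. The first is the threshold for connected spanning subgraphs of the eight-direction grid, which our results place between $1/9$ and $1/3$. The second is the threshold when slips are uniform over the feasible transitions. Theorems 1 and 4 cover that model, but our lower bounds use slips directed toward a hub.
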